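\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}

\title{Nonnegative Matrix Factorization with Missing Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative matrix factorization $M=AW$ of inner-dimension $r$ is {\em separable} if each of its $r$ topics has an {\em anchor}, a row of $M$ that uses this topic and no other. Arora, Ge, Kannan and Moitra showed that separable factorizations can be computed in polynomial time. Their algorithm needs an anchor for every topic. We determine what can be done when $k$ of the topics have none. Our results are as follows.
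\begin{enumerate}
\item If the anchored topics are linearly independent, then all but $O(k)$ rows of $W$ can be recovered exactly, in time polynomial in the input length. The exponent does not depend on $k$, so a constant fraction of the anchors may be missing. No margin or distributional assumption is made, and a loss of order $k$ is unavoidable. The algorithm also finds near-anchors when a separable matrix is corrupted by an arbitrary matrix of rank $k$, of any magnitude, and by small additional noise.
\item If $M$ has rank $r$, then for every fixed $k$ the whole factorization can be completed in polynomial time. We obtain an exact factorization with at most $\max\{0,k(k-2)\}$ extra topics. In time also polynomial in $1/\epsilon$, we obtain one with no extra topics that is correct in every entry up to a factor $1-\epsilon$.
\item Exact factorization with no extra topics is thus polynomial for $k\le 2$. We prove that it is NP-hard for $k=3$, even when the anchors are given.
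\end{enumerate}
\end{abstract}

\section{Introduction}

A {\em nonnegative matrix factorization} (NMF) of an $n\times m$ matrix $M$ is an expression $M=AW$ in which $A$ is $n\times r$, $W$ is $r\times m$, and both are entrywise nonnegative. We call $r$ the {\em inner-dimension}. Following the application to text, where rows are words and columns are documents, we call the indices $1,\dots,r$ {\em topics}. Row $j$ is an {\em anchor} for topic $i$ if the only nonzero entry in row $j$ of $A$ lies in column $i$. In that case row $j$ of $M$ is a multiple of row $i$ of $W$.

Finding a factorization is NP-hard, even when $r=\rank(M)$ \cite{Vav}. Arora, Ge, Kannan and Moitra \cite{AGKM} found two tractable cases. The first is constant $r$. They obtained time $(nm)^{O(r^2)}$ when $r=\rank(M)$, and Moitra \cite{Moi} removed the rank condition. The second is the {\em separable} case of Donoho and Stodden \cite{DS}, in which every topic has an anchor. Here the time is polynomial in $r$ as well. This second algorithm led to provable methods for learning topic models \cite{AGM} and to a series of faster or more noise-tolerant algorithms \cite{BRRT,Gil,GL,GV14,GV15,Miz}. The paper \cite{AGKM} closes by asking which other realistic conditions make NMF tractable.

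The argument for separability is that a topic usually has some word of its own. This supports the belief that {\em most} topics have anchors. It gives no reason to expect one for a background topic made up of common words. But a single topic without an anchor can enter almost every row of $M$ with large weight, so it cannot be treated as noise.

\begin{question}\label{q:one}
If $k$ of the $r$ topics have no anchor, can the other topics still be found in polynomial time?
\end{question}

Earlier relaxations of separability put another condition in its place. Ge and Zou \cite{GZ} require certain faces of the topic simplex to be well filled with data. Pan and Gillis \cite{PG} allow a topic to have a pure column in place of an anchor row. Bansal, Bhattacharyya and Kannan \cite{BBK} assume catchwords and dominant topics. The sufficiently scattered condition \cite{HSS} and the partial identifiability results of Gillis and Rajk\'o \cite{GR} concern uniqueness of the factors. The algorithms of \cite{GL,GV14} tolerate some outliers, but an outlier spoils only one row. We know of no earlier guarantee, even for $k=1$, when the topics without anchors may be mixed into the rows arbitrarily.

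The two tractable cases of \cite{AGKM} also suggest a common generalization, since in each of them only a constant number of topics lack anchors.

\begin{question}\label{q:two}
Can the whole factorization be computed in polynomial time for every fixed $k$, with $r$ unbounded?
\end{question}

\subsection{Our Results}

Inputs are rational, and $N$ is their length in bits. All of our algorithms are deterministic. We assume that $W$ has no zero row. Our main result answers Question~\ref{q:one}.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a $\poly(N)$ time algorithm with the following guarantee. Let $k\ge1$, let $M=AW$ be a nonnegative factorization of inner-dimension $r$ in which all but $k$ topics have anchors, and suppose $\rank(M)\ge r-k$. Given $M$ and $k$, the algorithm outputs a list of rows of $M$ that consists of positive multiples of at least $r-Ck$ rows of $W$, and at most $Ck$ other rows.
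\end{theorem}

The rank condition holds whenever the anchored rows of $W$ are linearly independent. Nothing is assumed about condition numbers, and other rows may lie arbitrarily close to the anchors. The theorem applies when $k$ is a small constant fraction of $r$. Every algorithm must make $\Omega(k)$ errors on the anchored topics (Section~\ref{sec:model}). The constant $C$ that our proof gives is very large, and we have not tried to reduce it.

The proof uses only that the topics without anchors contribute a matrix of rank at most $k$. It therefore yields a statement about low-rank corruption in general.

\begin{theorem}\label{thm:noise}
There are absolute constants $c,C>0$ such that the following holds. Let $1\le k\le r$ and $0<\delta\le k/r$, and let $M=AW+R+E$, where
\begin{itemize}
\item $A$ is a nonnegative $n\times r$ matrix with row sums at most $1$, whose rows include those of the identity;
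\item $W$ has $r$-th singular value $\sigma>0$, and $R$ is any real matrix of rank at most $k$;
\item every row of $E$ has Euclidean norm at most $\epsilon$, where $0<\epsilon\le c\sigma\delta/r$.
\end{itemize}
Given $M,r,k,\delta,\epsilon$, one can compute in polynomial time a list of row indices with the following property. For all but $Ck$ topics $i$ it contains an index $j$ with $A_{ji}\ge1-\delta$, and it has at most $Ck$ further entries.
\end{theorem}

For example, $R$ may overwrite $k$ rows, overwrite $k$ columns, or add $k$ interfering signals to all rows, anchors included. Its size does not enter the guarantee.

For Question~\ref{q:two} we consider $r=\rank(M)$, which \cite{AGKM} call simplicial factorization.

\begin{theorem}\label{thm:factor}
Let $k\ge 1$. Suppose $M$ has rank $r$ and has a nonnegative factorization of inner-dimension $r$ in which all but $k$ topics have anchors.
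\begin{enumerate}
\item[(a)] In time $n^{O(k^2)}\poly(N)$ one can compute an exact nonnegative factorization of $M$ of inner-dimension at most $r+\max\{0,k(k-2)\}$.
\item[(b)] For $0<\epsilon<1$, in time $(N/\epsilon)^{O(k^2)}$ one can compute nonnegative $A',W'$ of inner-dimension $r$ with $(1-\epsilon)M\le A'W'\le M$ entrywise.
\end{enumerate}
\end{theorem}

For $k\le2$, part (a) is exact and uses no extra topic. For larger $k$, one of the two concessions is necessary unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Given a nonnegative matrix $M$ of rank $r$ with $r+3$ rows, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item $M$ has a nonnegative factorization of inner-dimension $r$ in which its first $r-3$ rows are anchors for distinct topics.
\item $M$ has no nonnegative factorization of inner-dimension $r$.
\end{itemize}
\end{theorem}

So the two exact algorithms of \cite{AGKM} have no exact common generalization in terms of $k$. Three topics are easy, and so is any number of anchored topics, but the two together are hard.

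Our main algorithm searches for a Euclidean norm in which the unknown rank-$k$ part is almost invisible. Whenever it cannot decide which of two rows is an anchor, their difference is usually close to the corrupted subspace, and it shrinks that direction. A semidefinite program expands the norm again if too many directions have been shrunk.

Several ingredients have precedents. Mizutani \cite{Miz} and Gillis and Vavasis \cite{GV15} use the minimum-volume enclosing ellipsoid for separable NMF, and our certificate is an approximate form of John's optimality condition \cite{John}. Repeated rescaling with a volume potential appears in \cite{DV}, and rescaling to expose a hidden subspace appears in \cite{HM}. The way we charge expansion against shrinking resembles the frequent-items counters of \cite{MG,Lib}.

Section~\ref{sec:anchors} proves Theorems~\ref{thm:main} and~\ref{thm:noise}, Section~\ref{sec:factor} proves Theorem~\ref{thm:factor}, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}. We write $M^j$ for row $j$ of $M$ and $M^S$ for the submatrix with rows in $S$. The trace norm is $\norm{\cdot}_*$. All constants hidden in $O(\cdot)$ are absolute.

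\section{Finding the Anchors}\label{sec:anchors}

\subsection{Separability up to a Subspace}\label{sec:model}

Given a nonnegative factorization $M=AW$, we may discard the zero rows of $M$ and rescale so that the rows of $M$ and $W$ sum to one. The rows of $A$ then sum to one too. The rows of $M$ are now points in the convex hull of the rows of $W$, and an anchor is equal to a row of $W$.

Two examples show what is at stake. In the first there are linearly independent topics $s_1,\dots,s_r,w$, and the rows are the points $s_i$ and $t_i=(1-\xi)s_i+\xi w$, for a tiny $\xi>0$. Only $w$ lacks an anchor. Yet every row is a vertex of the convex hull, so the test of \cite{AGKM} accepts them all. The smallest centered ellipsoid containing the rows also touches them all, because it is symmetric under permutations of the indices and its contact points span the space. On the other hand, modulo $w$ the point $t_i$ becomes $(1-\xi)s_i$, and is plainly not an anchor. The difficulty is that $w$ is unknown, and that an error of order $\xi$ can reverse the comparison.

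In the second example the rows are the four corners of a small square at the center of the probability simplex in $\R^3$. Each corner is a vertex of a triangle that contains the square and lies in the simplex. So any one corner can serve as an anchor, with two other topics that have none. Take a block diagonal matrix with $\lfloor k/2\rfloor$ such blocks and an identity block. In each square, a list either omits a possible anchor or includes three rows that are not anchors. Hence every list makes at least $\lfloor k/2\rfloor$ errors with respect to some valid factorization.

We will work with the following definition. Points are column vectors, and repetitions are allowed.

\begin{definition}\label{def:sep}
A finite family $P$ of points spanning $\R^d$ is {\em $(r,k,\eta)$-separable} if $d\ge r-k$ and there are points $s_1,\dots,s_r\in P$ and a subspace $L$ of dimension at most $k$ such that every $p\in P$ can be written as
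\begin{equation}\label{eq:model}
p=\sum_{i=1}^r a_{pi}s_i+b_p+e_p,
\end{equation}
where $a_{pi}\ge0$, $\sum_i a_{pi}\le1$, $b_p\in L$, and $e_p\in\eta\cdot\conv\{\pm s_1,\dots,\pm s_r\}$.
\end{definition}

Note that $d\le r+k$. For the analysis we fix one such choice of $s_i$, $L$ and decompositions. The algorithm knows none of them.

\begin{theorem}\label{thm:core}
Let $k\ge1$ and $0<\eta\le\min\{10^{-6},k/r\}$, and let $P$ be $(r,k,\eta)$-separable. Given $P$, $k$ and $\eta$, one can compute a list of points of $P$ in time polynomial in the input length. For all but $O(k)$ indices $i$ the list contains a point $p$ with $a_{pi}\ge1-6\eta$, and it has $O(k)$ further entries.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:core}]
We may assume $k<r$. Normalize as above, and let $P$ consist of the rows of $M$, viewed in their linear span. Let $s_1,\dots,s_{r-k}$ be anchors for distinct topics, and let $b_p$ be the contribution of the other $k$ topics to $p$. The vectors $b_p$ lie in the span of $P$ and span at most $k$ dimensions. So $P$ is $(r-k,k,\eta)$-separable for every $\eta>0$.

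Choose $\eta\le\min\{10^{-6},1/n\}$ such that $12\eta$ is less than the $\ell_1$ distance between any two unequal rows. This takes polynomially many bits. If $a_{pi}\ge1-6\eta$ then $\norm{p-s_i}_1\le12\eta$, and so $p=s_i$.
\end{proof}

\subsection{The Algorithm}

Call a positive definite quadratic form $Q$ {\em admissible} if $Q(p)\le1$ for every $p\in P$. The algorithm maintains an admissible form. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of the current form, and we describe each step in coordinates in which this form is the identity. For every admissible form, \eqref{eq:model} gives
\begin{equation}\label{eq:sizes}
|e_p|\le\eta,\qquad |b_p|\le3.
\end{equation}

The following semidefinite program measures how much room there is to enlarge the form:
\begin{equation}\label{eq:primal}
\max\ \tr H\quad\text{subject to}\quad -I\preceq H\preceq I,\qquad p^THp\le1-|p|^2\ \text{ for all }p\in P.
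\end{equation}
By the minimax theorem, its value equals
\begin{equation}\label{eq:dual}
\min_{w\ge0}\ \Big\lVert I-\sum_p w_p\,pp^T\Big\rVert_*+\sum_p w_p(1-|p|^2).
\end{equation}
A {\em certificate} is a vector $w\ge0$ whose value in \eqref{eq:dual} is at most $42k$. Solving both programs to additive error $1/2$ yields either a feasible $H$ with $\tr H\ge41k$ or a certificate.

Fix the constants
\[
\theta=10^{-6},\qquad \rho=4\sqrt\theta,\qquad \mu=1/100,
\]
and note that $\theta+2\rho\le\mu$. Let $C_1$ be the absolute constant of Lemma~\ref{lem:centers} below.

\begin{Alg}\label{alg}
Choose coordinates in which $d$ of the points form the standard basis, and start with $Q_0=I/\max_p p^Tp$. Repeat the following steps.
\begin{enumerate}
\item Solve \eqref{eq:primal} and \eqref{eq:dual}. If this gives a feasible $H$ with $\tr H\ge41k$, {\em expand}: replace the form by $I+H/(2d)$ and begin a new iteration. Otherwise let $w$ be a certificate.
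\item Call $z\in P$ {\em heavy} if the points within distance $\rho$ of $z$ have total weight at least $1/2$ under $w$. Choose a maximal set of heavy points with pairwise distances greater than $4\rho$. These are the {\em centers}.
\item For each center $z$, let its {\em champion} be a point $p\in P$ that maximizes $\ip zp$. Call $q\in P$ a {\em rival} if
\[
\ip z{p-q}\le\mu|p-q|+2\eta .
\]
Let $q$ be a rival farthest from $p$. If $|p-q|<100\eta$, then $z$ is {\em settled}. Otherwise put $u_z=(p-q)/|p-q|$.
\item If at most $2C_1k$ centers are unsettled, output the champions of the settled centers and stop. Otherwise {\em shrink}: let $U$ be the average of $u_zu_z^T$ over the unsettled centers, and replace the form by $I-U/2$.
\end{enumerate}
\end{Alg}

Both updates preserve admissibility. We first show that a certificate forces most centers to lie near anchors. We then show that such a center either identifies its anchor or supplies a direction close to $L$. Finally we bound the number of iterations.

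\subsection{Structure Theorem: What a Certificate Implies}

In this subsection the form is admissible and $w$ is a certificate. For $X\subseteq P$ put $w(X)=\sum_{p\in X}w_p$. Let
\[
\Sigma=\sum_p w_p\,pp^T,\qquad m_i=\sum_p w_pa_{pi}.
\]
Since $w(P)=\tr\Sigma+\sum_p w_p(1-|p|^2)$, we have
\begin{equation}\label{eq:mass}
\sum_i m_i\le w(P)\le d+42k\le r+43k .
\end{equation}
In particular $\eta\,w(P)=O(k)$.

\begin{definition}
An index $i$ is {\em good} if $m_i\ge1-\theta$ and
\[
|s_i|^2\ge1-\theta,\qquad |\ip{s_i}{s_j}|\le\theta\ \text{ for all }j\ne i,\qquad |\ip{s_i}{b}|\le\theta|b|\ \text{ for all }b\in L.
\]
\end{definition}

\begin{lemma}\label{lem:good}
All but $O(k)$ indices are good.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $L^\perp$, so $|r-\tr\Pi|\le2k$. Write $\bar s_i=\Pi s_i$ and $x_p=\sum_i a_{pi}\bar s_i$, and put
\[
\Sigma'=\sum_p w_p\,x_px_p^T,\qquad B=\sum_i m_i\,\bar s_i\bar s_i^T .
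\]
The vectors $\Pi p$ and $x_p$ have length at most $1$ and differ by at most $\eta$. Hence
\[
\norm{\Sigma'-\Pi}_*\le\norm{\Pi(\Sigma-I)\Pi}_*+2\eta\,w(P)=O(k).
\]
Because $\sum_i a_{pi}\le1$, Cauchy--Schwarz gives $x_px_p^T\preceq\sum_i a_{pi}\bar s_i\bar s_i^T$. Thus $\Sigma'\preceq B$, and by \eqref{eq:mass},
\[
r-O(k)\le\tr\Sigma'\le\tr B\le\sum_i m_i\le r+O(k).
\]
Every gap in this chain is therefore $O(k)$. As $\norm{B-\Sigma'}_*=\tr(B-\Sigma')$, we get
\begin{equation}\label{eq:B}
\norm{B-\Pi}_*=O(k),\qquad \sum_i m_i(1-|\bar s_i|^2)=O(k).
\end{equation}

The $r\times r$ matrix $G_{ij}=\sqrt{m_im_j}\,\ip{\bar s_i}{\bar s_j}$ has the same nonzero eigenvalues as $B$. By Lidskii's inequality, the $\ell_1$ distance between the sorted spectra of two symmetric matrices is at most the trace norm of their difference. Applying this to $B$ and $\Pi$, and using $|r-\tr\Pi|\le2k$, gives $\norm{G-I}_*=O(k)$. Let $\Delta=((G-I)^2)^{1/2}$. Then $\tr\Delta=O(k)$. Cauchy--Schwarz in an eigenbasis of $G$ gives
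\[
|(G-I)_{ij}|\le\sqrt{\Delta_{ii}\Delta_{jj}} .
\]

Put $\kappa=\theta^2/9$. Call $i$ {\em fair} if $\Delta_{ii}\le\kappa$ and $m_i(1-|\bar s_i|^2)\le\kappa$. All but $O(k)$ indices are fair. For fair $i$ we have $m_i\ge G_{ii}\ge1-\kappa$, and so $|\bar s_i|^2\ge1-2\kappa$. Since $|s_i|\le1$, the component of $s_i$ in $L$ has length at most $\sqrt{2\kappa}$. If $i\ne j$ are both fair, then $|\ip{\bar s_i}{\bar s_j}|\le\kappa/(1-\kappa)\le\sqrt\kappa$.

It remains to control the inner products with unfair indices. Let $\Pi'$ project onto the span of the vectors $\bar s_j$ with $j$ unfair. By \eqref{eq:B},
\[
\sum_i m_i|\Pi'\bar s_i|^2=\tr(\Pi'B)\le\tr\Pi'+O(k)=O(k).
\]
So all but $O(k)$ fair indices satisfy $|\Pi'\bar s_i|\le\sqrt\kappa$. For such an $i$ and every $j\ne i$ we have $|\ip{\bar s_i}{\bar s_j}|\le\sqrt\kappa$. Adding the components in $L$ gives $|\ip{s_i}{s_j}|\le\sqrt\kappa+\sqrt{2\kappa}\le\theta$. Hence $i$ is good.
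\end{proof}

For a good index $i$, define its {\em cloud} to be $\calC_i=\{p\in P: a_{pi}\ge1-\theta\}$. The clouds are disjoint.

\begin{lemma}\label{lem:clouds}
Each cloud $\calC_i$ lies within distance $\rho$ of $s_i$. The points in no cloud have total weight $O(k)$. All but $O(k)$ good indices have $w(\calC_i)\ge1/2$.
\end{lemma}

\begin{proof}
For good $i$, \eqref{eq:model} and \eqref{eq:sizes} give $|\ip{s_i}{p}-a_{pi}|\le\theta+3\theta+\eta\le5\theta$. If $p\in\calC_i$, then $|p-s_i|^2\le2-2(1-6\theta)\le\rho^2$.

Let $\gamma_p=1-\max_{i\text{ good}}a_{pi}$, with $\gamma_p=1$ if no index is good. Let $L^+$ be the span of $L$ and the points $s_j$ with $j$ not good. It has dimension $O(k)$. With sums taken over good indices,
\[
\Big|\sum_i a_{pi}s_i\Big|^2\le(1-\theta)\sum_i a_{pi}^2+\theta\le1-(1-\theta)\gamma_p .
\]
Hence $\dist(p,L^+)^2\le1-(1-\theta)\gamma_p+3\eta$. On the other hand, $\norm{\Sigma-I}_*\le42k$ gives
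\[
\sum_p w_p\dist(p,L^+)^2\ge d-\dim L^+-42k\ge r-O(k).
\]
Comparing these bounds and using \eqref{eq:mass}, we obtain $\sum_p w_p\gamma_p=O(k)$. A point in no cloud has $\gamma_p>\theta$, which proves the second assertion.

If $p\in\calC_j$, then $\sum_{i\ne j}a_{pi}\le\gamma_p$. Together with the second assertion, this gives
\[
\sum_{i\text{ good}}\ \sum_{p\notin\calC_i}w_pa_{pi}=O(k).
\]
A good index with $w(\calC_i)<1/2$ contributes at least $m_i-1/2\ge1/2-\theta$ to this sum. So there are $O(k)$ of them.
\end{proof}

Call a center {\em genuine} if it is within distance $2\rho$ of $s_i$ for some good $i$. We then say that it {\em belongs} to $i$.

\begin{lemma}\label{lem:centers}
There is an absolute constant $C_1$ such that at least $r-C_1k$ centers are genuine and at most $C_1k$ are not. Distinct genuine centers belong to distinct indices.
\end{lemma}

\begin{proof}
Centers are more than $4\rho$ apart. This gives the last assertion, and shows that the balls of radius $\rho$ around the centers are disjoint. If a center is not genuine, its ball meets no cloud and has weight at least $1/2$. By Lemma~\ref{lem:clouds} there are $O(k)$ such centers.

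If $i$ is good and $w(\calC_i)\ge1/2$, then $s_i$ is heavy, so some center is within $4\rho$ of it. The points $s_i$ with $i$ good are more than $1$ apart, so these centers are distinct. Hence there are at least $r-O(k)$ centers.
\end{proof}

\subsection{An Anchor or a Corrupted Direction}

So far the anchors have been located only to constant accuracy. The next lemma is what lets us improve this. It relies on the fact that an anchor is a sharp corner modulo $L$. Moving away from it lowers the inner product with the center in proportion to the distance moved, unless the movement is mostly within $L$.

\begin{lemma}\label{lem:rival}
Let $z$ be a genuine center belonging to $i$. Let $p$ be its champion, $q$ the chosen rival, and $\ell=|p-q|$. If $z$ is settled, then $a_{pi}\ge1-6\eta$. If $z$ is unsettled, then
\[
\Big|u_z-\frac{b_p-b_q}{\ell}\Big|\le\frac12 .
\]
\end{lemma}

\begin{proof}
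Since $i$ is good and $|z-s_i|\le2\rho$,
\[
\ip z{s_i}\ge1-\mu,\qquad |\ip z{s_j}|\le\mu\ \ (j\ne i),\qquad |\ip zb|\le\mu|b|\ \ (b\in L).
\]
For $x\in P$ put $\xi_x=1-a_{xi}$, and write
\[
x-s_i=h_x+b_x+e_x,\qquad h_x=-\xi_xs_i+\sum_{j\ne i}a_{xj}s_j .
\]
As $\sum_{j\ne i}a_{xj}\le\xi_x$, we have $|h_x|\le2\xi_x$ and $\ip z{h_x}\le-(1-2\mu)\xi_x$. Also $|b_x|\le|x-s_i|+2\xi_x+\eta$. Taking the inner product with $z$ gives
\begin{equation}\label{eq:sharp}
\tfrac12\xi_x\le(1-4\mu)\xi_x\le\ip z{s_i-x}+\mu|x-s_i|+2\eta .
\end{equation}

Take $x=p$. The left side of \eqref{eq:sharp} is nonnegative, so $s_i$ is a rival. Since $q$ is a farthest rival, $|p-s_i|\le\ell$, and hence $|q-s_i|\le2\ell$. Since $p$ is the champion,
\[
\ip z{s_i-p}\le0,\qquad \ip z{s_i-q}\le\ip z{p-q}\le\mu\ell+2\eta .
\]
Now \eqref{eq:sharp}, applied to $p$ and to $q$, gives
\[
\xi_p\le2\mu\ell+4\eta,\qquad \xi_q\le6\mu\ell+8\eta .
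\]
If $\ell<100\eta$, then $\xi_p\le6\eta$. If $\ell\ge100\eta$, then
\[
|(p-q)-(b_p-b_q)|\le2\xi_p+2\xi_q+2\eta\le16\mu\ell+26\eta\le\ell/2. \qedhere
\]
\end{proof}

\subsection{Bounding the Number of Iterations}

A shrinking step also shrinks directions outside $L$, and an expanding step may undo progress inside $L$. But a shrinking step takes a constant fraction of its loss of volume from $L$, whereas an expanding step gives only a much smaller fraction of its gain to $L$. A single potential captures both facts.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Suppose the algorithm stops. By Lemma~\ref{lem:centers}, at least $r-3C_1k$ centers are genuine and settled. By Lemma~\ref{lem:rival}, their champions satisfy $a_{pi}\ge1-6\eta$ for distinct indices $i$. At most $C_1k$ other points are output. It remains to bound the running time.

Measure determinants relative to $Q_0$, and define
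\[
V(Q)=\ln\det\big((Q+\eta^2Q_0)|_L\big),\qquad \Psi(Q)=\ln\det Q-40\,V(Q).
\]
In the initial coordinates the standard basis vectors belong to $P$, so an admissible form has trace at most $d$. Hence $Q\preceq\Lambda Q_0$, where $\Lambda=d\max_p p^Tp$ has polynomially many bits. Therefore
\[
\Psi(Q_0)\ge-40k,\qquad \Psi(Q)\le d\ln\Lambda+80k\ln(1/\eta)\quad\text{for every admissible }Q .
\]
We show that every update raises $\Psi$ by at least $1/(4d)$.

\emph{Expanding.} Put $t=1/(2d)$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the term $\ln\det Q$ rises by at least $t\tr H-dt^2\ge t(41k-1/2)$. The form grows by a factor of at most $1+t$, so $V$ rises by at most $kt$. Thus $\Psi$ rises by at least $t(k-1/2)\ge1/(4d)$.

\emph{Shrinking.} The matrix $U$ is positive semidefinite with trace $1$, so $\ln\det Q$ falls by at most $\ln2$. Let $T=(Q+\eta^2Q_0)|_L$. By concavity of $\ln\det$, the quantity $V$ falls by at least
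\[
\tfrac12\tr\big(T^{-1}U|_L\big)=\frac12\ \mathop{\mathrm{avg}}_{z\text{ unsettled}}\ \max_{0\ne b\in L}\frac{\ip{u_z}{b}^2}{T(b)} .
\]
For a genuine unsettled center take $b=(b_p-b_q)/\ell$. By Lemma~\ref{lem:rival}, $\ip{u_z}{b}\ge1/2$ and $|b|\le3/2$. By \eqref{eq:sizes} for the form $Q_0$, we have $\eta^2Q_0(b)\le36\eta^2/\ell^2<1/4$. So $T(b)\le5/2$, and the maximum is at least $1/10$. More than $2C_1k$ centers are unsettled, so at least half of them are genuine. Thus $V$ falls by at least $1/40$, and $\Psi$ rises by at least $1-\ln2\ge1/(4d)$.

\emph{Precision.} We store $Q$ as a rational matrix in the initial coordinates. After each update we round it to a matrix $\tilde Q$ with $(1-\frac1{16d^2})Q\preceq\tilde Q\preceq Q$. This preserves admissibility, does not increase $V$, and lowers $\ln\det Q$ by at most $1/(8d)$. So $\Psi$ still rises by $1/(8d)$ per update, and the number of updates is $O(d^2\ln\Lambda+dk\ln(1/\eta))$. (If $k>d$, we may return the empty list at once.) After $j$ updates we have $4^{-j}Q_0\preceq Q\preceq\Lambda Q_0$, so polynomially many bits suffice.

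In \eqref{eq:primal}, the point $H=-I/2$ satisfies every constraint with slack at least $1/2$. In \eqref{eq:dual}, a certificate lies in the box $[0,d+42k]^P$. Both programs can therefore be solved to the required accuracy by the ellipsoid method \cite{GLS}. Steps 2 and 3 compare rationals and square roots of rationals, which can be done exactly.
\end{proof}

\subsection{Adding Noise}

Definition~\ref{def:sep} allows noise only in the span of the anchors. We reduce general noise to this case.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
We first find a subspace of dimension at most $D=r+k$ that is close to every row. If $m\le D$ there is nothing to do. Otherwise we use a standard relaxation \cite{VVYZ}: minimize $\max_j M^jX(M^j)^T$ subject to $0\preceq X\preceq I$ and $\tr(I-X)\le D$. The projection orthogonal to the rows of $AW+R$ is feasible and has value at most $\epsilon^2$. Compute a feasible $X$ of value at most $2\epsilon^2$. All but its $D$ smallest eigenvalues are at least $1/(D+1)$. So every row of $M$ is within $O(\sqrt r\,\epsilon)$ of the span of the corresponding $D$ eigenvectors. Projecting onto a close rational approximation of this span gives
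\[
M'=AW+R+E',\qquad \rank(M')\le r+k,
\]
where the rows of $E'$ have Euclidean norm $O(\sqrt r\,\epsilon)$. Put $\eta=\theta\delta$. We claim that the rows of $M'$ are $(r,2k,\eta)$-separable, with coefficients given by $A$. The theorem then follows from Theorem~\ref{thm:core}.

Let $W_0$ be obtained by projecting the rows of $W$ orthogonally to the row space of $R$. Since $W-W_0$ has rank at most $k$, the matrix $W_0$ has at least $r-k$ singular values of size at least $\sigma$. Let $\Phi$ be the $m\times r$ pseudoinverse of the part of $W_0$ with singular values at least $\sigma$. Then $\norm{\Phi}_2\le1/\sigma$ and $R\Phi=0$. Moreover $J=W\Phi$ is an orthogonal projection of rank at least $r-k$, and $\Phi J=\Phi$. Hence
\[
M'\Phi=A'J,\qquad\text{where }A'=A+E'\Phi .
\]
The rows of $E'\Phi$ have $\ell_1$ norm $O(r\epsilon/\sigma)$, which is at most $\eta/4$ if $c$ is small enough.

Let $S$ index rows with $A^S=I$. Each row of $(A')^S-I$ has $\ell_1$ norm at most $\eta/4$. So $(A')^S$ is invertible, and the rows of $A''=A'((A')^S)^{-1}$ are within $\ell_1$ distance $\eta$ of those of $A$. Put $Y=M'-A''(M')^S$. Then
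\[
Y\Phi=A'J-A''(A')^SJ=0 .
\]
Since $(M')^S\Phi=(A')^SJ$, the map $\Phi$ has rank at least $r-k$ on the row space of $M'$. So this row space has dimension at least $r-k$, and the kernel $L$ of $\Phi$ within it has dimension at most $2k$. The rows of $Y$ lie in $L$, and
\[
M'=A(M')^S+Y+(A''-A)(M')^S
\]
is a decomposition of the form \eqref{eq:model}.
\end{proof}

\section{Completing the Factorization}\label{sec:factor}

Here we prove Theorem~\ref{thm:factor}. Let $M=AW$ have rank and inner-dimension $r\ge k$, normalized as in Section~\ref{sec:model}. Rescaling rows does not affect either conclusion of the theorem. Since $W$ has full row rank, a row of $M$ that equals a row of $W$ is an anchor.

Run the algorithm of Theorem~\ref{thm:main}, and try all ways of deleting and adding $O(k)$ rows to its output. This gives $n^{O(k)}$ sets. One of them, $S$, consists of anchors for $r-k$ distinct topics. We run the procedures below on every candidate that consists of $r-k$ linearly independent rows. Any solution of their linear programs is a valid output, so it suffices to analyze the correct $S$. Write
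\begin{equation}\label{eq:split}
M=A_1M^S+A_2W_2,
\end{equation}
where $A_2$ has $k$ columns, and define
\[
\mathcal V=\{x\in\text{column space of }M:\ x_j=0\text{ for all }j\in S\},\qquad \mathcal D=\mathcal V\cap\R^n_{\ge0}.
\]
The space $\mathcal V$ is known and has dimension $k$. The matrices $A$ and $M$ have the same column space, and $A_2$ vanishes on the rows in $S$. So the columns of $A_2$ are linearly independent vectors of $\mathcal D$. Once $A_2$ is fixed, \eqref{eq:split} is linear in the remaining unknowns. It is therefore enough to enumerate substitutes for $A_2$.

\subsection{Exact Factorization}

For $J\subseteq[n]$ let $\mathcal D_J=\{x\in\mathcal D:x_j=0\text{ for all }j\in J\}$. Let $v_J$ be a nonzero vector of $\mathcal D_J$ found by a fixed linear programming algorithm, or $0$ if there is none.

\begin{claim}\label{claim:flag}
If $x\in\mathcal D_J$ and $\dim\mathcal D_J\le t$, where $t\ge1$, then there are indices $j_1,\dots,j_{t-1}$ such that $x$ is a nonnegative combination of $v_J,\ v_{J\cup\{j_1\}},\ \dots,\ v_{J\cup\{j_1,\dots,j_{t-1}\}}$.
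\end{claim}

\begin{proof}
We may assume $x\ne0$. Subtract from $x$ the largest multiple of $v_J$ that leaves it nonnegative. The remainder vanishes at some coordinate $j_1$ where $v_J$ is positive. So it lies in $\mathcal D_{J\cup\{j_1\}}$, which has smaller dimension than $\mathcal D_J$. If $t=1$ the remainder is zero. Otherwise use induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}(a)]
Suppose $B$ is a nonnegative matrix and the cone of its columns contains the columns of $A_2$. Then the linear program
\[
M=XM^S+BY,\qquad X,Y\ge0
\]
is feasible, and any solution is a nonnegative factorization. If $k=1$, take $B=v_\emptyset$.

Let $k\ge2$. Go through the columns of $A_2$ once. From each, subtract the largest multiple of some other current column that leaves it nonnegative. This preserves linear independence and can only enlarge the cone of the columns. Afterwards each column vanishes at a coordinate $j$ where some vector of $\mathcal D$ is positive. So it lies in a cone $\mathcal D_{\{j\}}$ of dimension at most $k-1$. By Claim~\ref{claim:flag}, it is generated by $k-1$ vectors $v_J$, and these are determined by a sequence of $k-1$ indices.

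Trying all $n^{k(k-1)}$ choices of indices, we find a suitable $B$ with $k(k-1)$ columns. The inner-dimension is $r-k+k(k-1)=r+k(k-2)$.
\end{proof}

\subsection{Approximate Factorization}

For part (b) we need a net of $\mathcal D$ that is accurate in a relative sense. We build it from barycentric spanners \cite{AK}.

\begin{lemma}\label{lem:net}
For $0<\epsilon,\tau<1$ one can list $(n\log(2/\tau)/\epsilon)^{O(k)}$ nonnegative vectors with the following property. For every $x\in\mathcal D\cap[0,1]^n$, some listed vector $\tilde x$ satisfies
\[
(1-\epsilon/2)x_j-2\tau\le\tilde x_j\le x_j\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Fix $x$, and consider the linear functionals $f_j(y)=y_j/(x_j+\tau)$ on $\mathcal V$. Choose a set $J$ of $k$ of them whose determinant is largest in absolute value. By Cramer's rule, every $f_j$ is a combination of these with coefficients in $[-1,1]$.

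For $l\in J$, round $x_l$ down to a number $y_l$ of the form $\tau(1+\frac{\epsilon}{4k})^t-\tau$ with $t\ge0$ an integer. These values determine a vector $y\in\mathcal V$. We have $|f_l(y-x)|\le\epsilon/(4k)$ for $l\in J$, and hence
\[
|y_j-x_j|\le\tfrac\epsilon4(x_j+\tau)\qquad\text{for all }j .
\]
The vector $\tilde x_j=\max\{0,y_j-\tau\}/(1+\epsilon/4)$ satisfies the required bounds. It is determined by $J$, for which there are at most $n^k$ choices, and by $k$ grid values, each with $O(\frac k\epsilon\log\frac2\tau)$ choices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}(b)]
Let $\beta$ be the smallest positive entry of $M$, and put $\tau=\epsilon\beta/(4k)$. For every $n\times k$ matrix $B$ with columns from the list of Lemma~\ref{lem:net}, solve the linear program
\[
(1-\epsilon)M\le XM^S+BY\le M,\qquad X,Y\ge0 .
\]
Consider the $B$ that approximates the columns of $A_2$, and take $X=A_1$ and $Y=W_2$. The resulting matrix is nonnegative and at most $M$, so it is correct wherever $M$ is zero. The entries of $W_2$ are at most $1$, so where $M_{jl}>0$ its entry is at least $(1-\epsilon/2)M_{jl}-2k\tau\ge(1-\epsilon)M_{jl}$. Thus one of the $(N/\epsilon)^{O(k^2)}$ programs is feasible.
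\end{proof}

\section{Intractability with Three Missing Anchors}\label{sec:hard}

A factorization of rank three amounts to a triangle that lies in a given polygon and contains given points \cite{Vav}. We show that anchored topics allow those points to move, subject to an arbitrary system of linear constraints. The triangle then adds one nonconvex constraint. Pardalos and Vavasis \cite{PV} showed that a single concave quadratic term makes linear programming NP-hard. We prove the form of this fact that we need, using the expansion of a parabola in iterated tent maps (as in \cite{Yar}).

\subsection{The Gadget}

Let $\varphi$ be a 3-SAT formula on $\nu$ variables. Consider the following linear system in unknowns $b_1,\dots,b_\nu,x_0,\dots,x_\nu,y\in[0,1]$. For each clause, the values $b_t$ or $1-b_t$ of its literals sum to at least $1$. In addition,
\begin{gather*}
x_t\le2x_{t-1}-2^{-\nu}b_t,\qquad x_t\le2-2x_{t-1}-2^{-\nu}(1-b_t)\qquad(1\le t\le\nu),\\
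x_\nu=\tfrac12,\qquad y=4^{-\nu-1}+\sum_{t=1}^\nu4^{-t}x_t .
\end{gather*}

\begin{lemma}\label{lem:tent}
Every solution satisfies $y\le x_0(1-x_0)$. Some solution attains equality if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $f(x)=x(1-x)$ and $g_t=\min\{2x_{t-1},2-2x_{t-1}\}$, so that $x_t\le g_t\le1$. The function $2x-x^2$ is strictly increasing on $[0,1]$. Hence
\[
4f(x_{t-1})=2g_t-g_t^2\ge2x_t-x_t^2=x_t+f(x_t),
\]
with equality exactly when $x_t=g_t$. Chaining these inequalities gives $f(x_0)\ge y$. If equality holds, then for each $t$ either $x_t=2x_{t-1}$, which forces $b_t=0$, or $x_t=2-2x_{t-1}$, which forces $b_t=1$. So $b$ is a satisfying assignment.

Conversely, let $b$ be a satisfying assignment. Starting from $x_\nu=1/2$, put $x_{t-1}=x_t/2$ if $b_t=0$ and $x_{t-1}=1-x_t/2$ if $b_t=1$. Then $x_t=g_t$. One of the two constraints on $x_t$ is tight, and the other reads $x_t\le1-2^{-\nu-1}$. It holds because $\min\{x_t,1-x_t\}\ge2^{t-\nu-1}$, by downward induction on $t$.
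\end{proof}

\begin{lemma}\label{lem:triangle}
Let $x,y\in[0,1]$, and consider the four points
\[
(0,0),\qquad(1,0),\qquad(y,\,1-x),\qquad\big(\tfrac{1+x}2,\tfrac12\big).
\]
If a triangle inside the unit square contains them, then $y\ge x(1-x)$. If $y=x(1-x)$, then some triangle inside the unit square contains them together with the box $[0.4,0.6]\times[0.15,0.35]$.
\end{lemma}

\begin{proof}
The corners $(0,0)$ and $(1,0)$ must be vertices of the triangle. Moving the third vertex straight up to a point $(t,1)$ only enlarges it. It is then the set of points $(\alpha,\beta)$ with $\beta\ge0$ and $t\beta\le\alpha\le1-(1-t)\beta$. The fourth point gives $x\le t$, and the third gives $t(1-x)\le y$. This proves the first statement. For the second, take $t=x$.
\end{proof}

\subsection{The Reduction}

We first put the linear system in a standard form. Turn each inequality into an equation by adding a slack variable in $[0,1]$ with coefficient $2$. For every variable $\lambda$, add a variable $\bar\lambda\in[0,1]$ and the equation $\lambda+\bar\lambda=1$. Then replace each occurrence of $-\lambda$ by $\bar\lambda-1$. The system becomes $\Gamma\lambda=\gamma$ with all variables in $[0,1]$, where $\Gamma$ is nonnegative and has no zero column.

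Write the coordinates of $\R^3$ as $(\alpha,\beta,h)$. Give each variable $i$ the direction $d_i=(1,0,0)$. Add two more variables $v$ and $v'$, with directions $d_v=(0,1,0)$ and $d_{v'}=(-1,-1,0)$. Let $s$ be the total number of variables, and put $r=s+3$. Variable $i$ will be represented by a vector $u_i\in\R^3$, whose intended value is $\lambda_id_i$. Let $U$ be the $3\times s$ matrix with columns $u_i$.

\paragraph{Columns.} The matrix $M$ has one column for each of the following expressions.
\begin{description}
\item[Equations:] $\sum_i\Gamma_{ji}u_i-(\gamma_j,0,0)$ for each row $j$ of $\Gamma$, and $u_{\bar x_0}+u_v+u_{v'}$.
\item[Fixed points:] $(0,0,1)$, $(1,0,1)$ and $(\frac12,\frac14,1)$.
\item[Tags:] $(\frac12,\frac14,1)+\frac1{10}u_i$ for each variable $i$.
\item[Moving points:] $(0,0,1)+u_y+u_v$ and $(\frac12,\frac12,1)+\frac12u_{x_0}$.
\end{description}
These expressions are the columns of $Z+UW_1$, for a matrix $Z$ with three rows and a nonnegative matrix $W_1$ with $s$ rows.

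\paragraph{Rows.} Let $F$ be the $6\times3$ matrix whose rows are the three pairs of functionals
\[
\{\alpha,\ h-\alpha\},\qquad\{\beta,\ h-\beta\},\qquad\{h+\alpha-\beta,\ h-\alpha+\beta\}.
\]
The set $\{z:Fz\ge0\}$ is the cone over the unit square at height $h=1$. Let $K$ be the $6\times s$ matrix whose $i$-th column is the entrywise maximum of $Fd_i$ and $0$. Define
\[
M=\begin{pmatrix}I&0\\K&F\end{pmatrix}\begin{pmatrix}W_1\\Z\end{pmatrix}.
\]
This matrix has $s+6=r+3$ rows. The left factor has full column rank. In the right factor, the $r$ columns for fixed points and tags are linearly independent. So $\rank(M)=r$.

For every $U$ and every invertible $3\times3$ matrix $T$,
\begin{equation}\label{eq:param}
M=\begin{pmatrix}I&0\\K-FU&FT\end{pmatrix}\begin{pmatrix}W_1\\T^{-1}(Z+UW_1)\end{pmatrix}.
\end{equation}
This factorization is nonnegative exactly when
\begin{enumerate}
\item[(i)] $FU\le K$;
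\item[(ii)] the columns of $T$ lie in the cone over the square;
\item[(iii)] every expression in the list above lies in $\cone(T)$.
\end{enumerate}

\subsection{Completeness and Soundness}

\begin{lemma}[Completeness]\label{lem:complete}
If $\varphi$ is satisfiable, then $M$ has a nonnegative factorization of inner-dimension $r$ in which the first $s$ rows are anchors for distinct topics.
\end{lemma}

\begin{proof}
Take a solution $\lambda$ with $y=x_0(1-x_0)$. Give $v$ and $v'$ the value $1-x_0$, and put $u_i=\lambda_id_i$. Then (i) holds, and the equation columns are zero. The other columns have height $1$. Each is one of the four points of Lemma~\ref{lem:triangle}, with $x=x_0$, or lies in its box. Let the columns of $T$ be the vertices of the triangle from that lemma, placed at height $1$. Then (ii) and (iii) hold, and \eqref{eq:param} is the required factorization.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
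If $M$ has a nonnegative factorization of inner-dimension $r$, then $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Let $M=AW$ be such a factorization. The rows of $W$ form a basis of the row space of $M$. For $i\le s$, the row $M^i$ vanishes on the three fixed points and on all tags but its own. These are $r-1$ linearly independent columns, so every vector in the row space that vanishes on them is a multiple of $M^i$. By nonnegativity, any row of $W$ that is used in $M^i$ vanishes on them. Hence, after permuting and scaling, the first $s$ rows of $W$ form $W_1$. The last three rows complete a basis, so they equal $T^{-1}(Z+UW_1)$ for some $U$ and some invertible $T$. This determines $A$. The factorization is therefore \eqref{eq:param}, and (i)--(iii) hold.

For each $i$, one of the three pairs of functionals vanishes on $d_i$. By (i), both members of this pair are at most $0$ on $u_i$. Their sum is a positive multiple of $h$, so $h(u_i)\le0$. Each equation column thus has height at most $0$. It also lies in the cone over the square, so it is zero. Every variable occurs in some equation column with a positive coefficient, and hence $h(u_i)=0$ for all $i$.

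The pair that vanishes on $d_i$ now vanishes on $u_i$ as well, so $u_i=\lambda_id_i$ for some real $\lambda_i$. Either of the other pairs takes the values $1$ and $-1$ on $d_i$, so (i) gives $0\le\lambda_i\le1$. The equation columns say that $\Gamma\lambda=\gamma$ and that $v=1-x_0$.

Scale the columns of $T$ to height $1$. By (ii) and (iii), they form a triangle in the unit square that contains the four points of Lemma~\ref{lem:triangle}, with $x=x_0$. So $y\ge x_0(1-x_0)$, and $\varphi$ is satisfiable by Lemma~\ref{lem:tent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The matrix $M$ can be computed from $\varphi$ in polynomial time. We may assume that it is nonnegative, since otherwise Lemma~\ref{lem:complete} already shows that $\varphi$ is unsatisfiable. Lemmas~\ref{lem:complete} and~\ref{lem:sound} complete the proof.
\end{proof}

Nonnegative rank is additive over diagonal blocks. Taking $\lfloor k/3\rfloor$ copies of $M$ shows that, for every fixed $k\ge3$, the number of extra topics in Theorem~\ref{thm:factor}(a) cannot be brought below $\lfloor k/3\rfloor$ unless $\mathrm P=\mathrm{NP}$.

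\section*{Concluding Remarks}

Separability is robust for the purpose of recovering topics. Each missing anchor, or each dimension of arbitrary corruption, costs only a constant number of anchors, and the running time stays polynomial. For exact factorization it is fragile, since three missing anchors restore NP-hardness.

Several questions remain. The constant $C$ in our analysis is far too large for applications, and we do not know its true value. The number of extra topics needed for exact factorization in polynomial time lies between $\lfloor k/3\rfloor$ and $k(k-2)$ for $k\ge3$, assuming $\mathrm P\ne\mathrm{NP}$. Finally, Theorem~\ref{thm:main} recovers rows of $W$. The corresponding columns of $A$ need not be determined by $M$, as the matrix $U$ in \eqref{eq:param} shows. It would be useful to find a mild condition under which most of them can also be recovered when $k$ is proportional to $r$.

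\end{document}
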